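\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cI}{\mathcal I}

\title{Sharp minimax exponents for latent proportions near a generic analytic curve: from subpolynomial to polynomial rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two Poisson counts have means $SU$ and $S(1-U)$, where the intensity $S\in[a,b]$ and the proportion $U$ are latent and $0<a<b<\infty$ are known. Under arbitrary dependence, the minimax squared-error risk for $\theta=\E[U]$ is known to be $\exp\{-(2\lambda+o(1))\log n/\log\log n\}$, with an explicit $\lambda=\lambda(a,b)$. We study dependence classes in which $SU$ lies within $\tau_n$ of an analytic function of $S$, while the law of $S$ remains arbitrary. The function is drawn with independent Chebyshev coefficients of geometric order $\rho^{-l}$, under a mild density condition. For almost every admissible function and every sequence $\tau_n\to0$, we prove that
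\[
-\log R_n^*\sim
\frac{\min\{1,\lambda/\log\rho\}\,\log n}
{1+\dfrac{\log\log n}{2\sqrt{\log\rho\,\log(1/\tau_n)}}}.
\]
The risk therefore becomes polynomial exactly when $\log(1/\tau_n)$ reaches the order $(\log\log n)^2$. Beyond that order it is $n^{-1+o(1)}$ if $\log\rho\le\lambda$. The unrestricted maximum likelihood estimator attains this exponent without knowledge of the function, $\rho$ or $\tau_n$. So does the squared length of a confidence interval that is valid under arbitrary dependence. The exceptional set of functions cannot be removed. The proofs rest on a sharp theorem about polynomials on thin neighborhoods of a random analytic curve.
\end{abstract}

\noindent\textbf{MSC:} Primary 62G05; secondary 62G20, 41A10, 32U35.

\noindent\textbf{Keywords:} Poisson mixtures; latent proportions; minimax exponents; phase transition; nonparametric maximum likelihood; Bernstein--Walsh inequality.

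\section{Introduction}\label{sec:intro}

When events of two types are counted on many units, a unit with few events says little about its own composition, and a unit with no events says nothing. If activity and composition are related, the average composition of the units must be extrapolated from the more active ones. We ask how the accuracy of this extrapolation depends on the strength of the relation.

We observe $n$ independent copies of $(X_1,X_2)$. Given a latent pair $(S,U)=(s,u)$, the counts are independent and
\begin{equation}\label{eq:model}
X_1\sim\operatorname{Pois}(su),\qquad X_2\sim\operatorname{Pois}\{s(1-u)\}.
\end{equation}
The law $Q$ of $(S,U)$ belongs to the set $\cQ(a,b)$ of probability measures on $[a,b]\times[0,1]$, where $0<a<b<\infty$ are known. The target is $\theta(Q)=\E_Q[U]$.

Greenshtein and Ritov \cite{GR} used this model for post-stratification with empty strata. They showed that the Kiefer--Wolfowitz maximum likelihood estimator \cite{KW} of $\theta$ is consistent. Ali \cite{Ali} proved that the minimax squared-error risk over $\cQ(a,b)$ is
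\begin{equation}\label{eq:ali}
\exp\{-(2\lambda+o(1))L_n\},\qquad
\lambda=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad
L_n=\frac{\log n}{\log\log n}.
\end{equation}
This decays more slowly than every power of $n$. The proof uses Chebyshev approximation and moment matching, the tools used for support size estimation in \cite{WY}. Ali also obtained the parametric rate when $\operatorname{Cov}(S,U)=0$, in which case pooling the counts is consistent, and left other dependence classes open.

One might infer from these two results that dependence is what makes the problem hard. We show that sufficiently strong dependence typically makes it much easier. Suppose that the first intensity $SU$ lies within $\tau$ of an analytic function of $S$. We call this function the \emph{link}, and $\tau$ the \emph{scatter}. No assumption is made on the law of $S$ or on the covariance. Powers of the first intensity then act as proxies for very high powers of $S$, whose means could not be estimated directly.

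Our first contribution is the exact logarithmic minimax risk over these classes. Let the link have random Chebyshev coefficients of geometric order $\rho^{-l}$, as in Assumption~\ref{ass:link}, and suppose that it keeps both intensities positive. For almost every such link and every sequence $\tau_n\to0$,
\begin{equation}\label{eq:main}
-\log R_n^*\sim\Gamma_n:=\kappa\,\frac{A_n}{A_n+B_n}\log n,
\end{equation}
where
\begin{equation}\label{eq:AB}
\kappa=\min\Big\{1,\frac{\lambda}{\log\rho}\Big\},\qquad
A_n=\sqrt{\log\rho\,\log(1/\tau_n)},\qquad
B_n=\tfrac12\log\log n.
\end{equation}
The fraction in \eqref{eq:main} is read as one when $\tau_n=0$. The formula passes from the scale $L_n$ of \eqref{eq:ali} to the scale $\log n$. For example, a scatter of $\exp\{-(\log\log n)^3\}$ already gives risk $n^{-\kappa+o(1)}$.

Our second contribution is that this gain requires no modeling of the dependence. For the same links, the maximum likelihood estimator over all of $\cQ(a,b)$ attains \eqref{eq:main}, and it also attains \eqref{eq:ali} on the full class. A confidence interval with finite-sample coverage over all of $\cQ(a,b)$ has the corresponding optimal length on the logarithmic scale.

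Our third contribution is the approximation theorem behind these results. On the neighborhood of width $\rho^{-k^2}$ of a random analytic curve, a normalized polynomial of degree $d$ can be as small as $\rho^{-(1+o(1))kd}$, and no smaller. Analytic functions can be approximated there to the same accuracy.

Several earlier ideas are related to the proof. Gonz\'alez-Sanz, Mordant, Samperio and Sen \cite{GMSS} use vanishing polynomials to recover an algebraic set of fixed degree from Gaussian noise. Our target is instead an integral against an arbitrary distribution, and polynomial links are among the hard cases (Proposition~\ref{prop:poly}). Coman and Poletsky \cite{CP03,CP07} bound polynomials on the exponential curve and on graphs of other entire functions. The square root in \eqref{eq:AB} has an algebraic counterpart in the Nagata-type problem for very general valuations studied in \cite{DHKRS}. We borrow from that work, and from Nagata \cite{Nagata}, the idea of treating the order $k^2$ by specializing to a curve of degree $k$. Those arguments concern exact vanishing, whereas we need quantitative bounds for smallest singular values. Our lower bound follows the modulus approach of Donoho and Liu \cite{DL} and its combination with complex analysis by Polyanskiy and Wu \cite{PW}.

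Section~\ref{sec:model} defines the dependence classes. Section~\ref{sec:minimax} gives the approximation theorem and the minimax exponent. Section~\ref{sec:adapt} treats adaptive estimation and confidence intervals, and Section~\ref{sec:disc} discusses limitations. All proofs are in the appendix.

\section{Model and dependence classes}\label{sec:model}

\subsection{Coordinates and observable moments}

Put $I=[-1,1]$ and $z=(a+b)/(b-a)$, so that $e^\lambda=z+\sqrt{z^2-1}$. We use the coordinates $(x,y)$ defined by
\[
s=s(x)=\frac{b-a}{2}(x+z),\qquad y=su .
\]
Then $Q$ is a measure on $\mathcal K=\{x\in I,\ 0\le y\le s(x)\}$, and $\theta(Q)=\int (y/s)\,dQ$. The integrand has a pole on the line $x=-z$.

Let $p_Q$ be the probability mass function of $(X_1,X_2)$, and let $H^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$. For a polynomial $G(x,y)$, let $|G|_1$ be the sum of the absolute values of its monomial coefficients. Degrees are total degrees. Factorial moments give
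\begin{equation}\label{eq:moment}
\Big|\int G\,d(Q-Q')\Big|\le C^{m+1}\sqrt{m!}\;|G|_1\,H(p_Q,p_{Q'}),\qquad \deg G\le m,
\end{equation}
with $C=C(a,b)$; see Lemma~\ref{lem:hell}. For $m\le\log n$, the factor $\sqrt{m!}$ is at most $e^{B_nm}$. Thus $B_n$ is the statistical price of one degree.

\subsection{Analytic links with bounded scatter}

Fix $\rho>1$. Let $T_l$ be the Chebyshev polynomials of the first kind, and put $\phi_l=\rho^{-l}T_l$.

\begin{assumption}\label{ass:link}
The link is $h=\sum_{l\ge0}\xi_l\phi_l$, where the $\xi_l$ are independent real random variables with $\sum_l|\xi_l|<\infty$ almost surely. There are constants $C_0$ and $\gamma\ge0$ such that each $\xi_l$ has a density bounded by $C_0(l+1)^\gamma$.
\end{assumption}

For example, one may start from any summable sequence and perturb its $l$th term by uniform or Gaussian noise of scale $\sigma(l+1)^{-2}$, with $\sigma>0$ arbitrarily small. The link is analytic and bounded inside the Bernstein ellipse $\mathcal E_\rho$, which has foci $\pm1$ and semiaxes summing to $\rho$. The pole $-z$ lies inside $\mathcal E_\rho$ exactly when $\kappa<1$.

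Call $h$ \emph{admissible} if $0<h(x)<s(x)$ on $I$. For an admissible $h$ and $\tau\ge0$, define
\[
\cQ(h,\tau)=\{Q\in\cQ(a,b):\ |y-h(x)|\le\tau\ \ Q\text{-almost surely}\}
\]
and
\[
R_n^*(h,\tau)=\inf_{\widehat\theta}\ \sup_{Q\in\cQ(h,\tau)}\E_Q\big[(\widehat\theta-\theta(Q))^2\big].
\]
The infimum is over all estimators, including those that use $h$ and $\tau$.

\begin{remark}
The randomness of $h$ serves only to give meaning to ``almost every''. The link is fixed before $n$ grows. The risk is a supremum over the law of $S$ and over the conditional law of the scatter.
\end{remark}

\section{Sharp logarithmic minimax bounds}\label{sec:minimax}

\subsection{Polynomial approximation near the curve}

Write $v=y-h(x)$. For a series $f=\sum_{l,j\ge0}c_{lj}T_l(x)v^j$, put
\[
\|f\|_{\varrho,\beta}=\sum_{l,j}|c_{lj}|\varrho^l\beta^j\quad(\varrho\ge1,\ \beta>0),
\qquad \|f\|=\|f\|_{\rho,1}.
\]
These norms are submultiplicative, because $2T_lT_{l'}=T_{l+l'}+T_{|l-l'|}$. A polynomial in $(x,y)$ becomes such a series on substituting $y=h+v$. For an integer $k$, let
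\[
K_k=\{(x,y)\in I\times\mathbb R:\ |v|\le\rho^{-k^2}\}.
\]

A dimension count suggests what to expect. On $K_k$, the function $\phi_lv^j$ has size $\rho^{-(l+k^2j)}$. About $W^2/(2k^2)$ of these functions have $l+k^2j<W$, and a polynomial of degree $d$ has about $d^2/2$ coefficients. One can therefore hope to prescribe all terms with $l+k^2j<kd$, and no more. The difficulty is that this linear system could be very badly conditioned. The next theorem shows that, almost surely, the count gives the correct exponent.

\begin{theorem}\label{thm:approx}
Under Assumption~\ref{ass:link}, almost surely there is a sequence $\varepsilon_k\to0$ such that the following hold for all large $k$.
\begin{enumerate}
\item[(i)] For every $d\ge1$ and every complex polynomial $p$ of degree at most $d$,
\[
\max_{x,y\in\mathbb C,\ |x|=|y|=1}|p(x,y)|\le\rho^{(1+\varepsilon_k)kd}\sup_{K_k}|p|.
\]
\item[(ii)] Let $d_k=k(\lceil\log k\rceil+2)$. For every real series $f$ with $\|f\|<\infty$, there is a real polynomial $p$ of degree at most $d_k$ with
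\[
|p|_1\le\rho^{\varepsilon_kkd_k}\|f\|,\qquad
\sup_{K_k}|f-p|\le\rho^{-(1-\varepsilon_k)kd_k}\|f\|.
\]
\end{enumerate}
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:approx}.

\medskip
The determinant of the system is a polynomial in the single coefficient $\xi_k$, and its leading coefficient is explicit. Hence the system has few small singular values. We then show that a failure of (i) or (ii) would produce many small singular values, because a counterexample can be multiplied by other polynomials.

\subsection{Minimax risk and phase transition}

Choose $k$ with $\tau_n\approx\rho^{-k^2}$, so that $k\log\rho\approx A_n$. Apply part (ii) to a truncation of $1/s$ and take powers of the residual. This gives a polynomial of degree $m$ that approximates $y/s$ with error about $e^{-\kappa A_nm}$ and has coefficients about $e^{(1-\kappa)A_nm}$. By \eqref{eq:moment}, bias and noise balance when $(A_n+B_n)m=\frac12\log n$. Both parts of Theorem~\ref{thm:approx} enter the proof that no estimator does better.

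\begin{theorem}\label{thm:minimax}
Fix $0<a<b<\infty$ and $\rho>1$, and let Assumption~\ref{ass:link} hold. For almost every admissible $h$ and every sequence $\tau_n\in[0,1)$ tending to zero,
\[
\lim_{n\to\infty}\frac{-\log R_n^*(h,\tau_n)}{\Gamma_n}=1,
\]
where $\Gamma_n$ is given by \eqref{eq:main} and \eqref{eq:AB}. The null set does not depend on the sequence.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:stat}.

\begin{remark}
If $\log(1/\tau_n)/(\log\log n)^2\to c\in[0,\infty]$, the theorem gives
\[
R_n^*(h,\tau_n)=
\begin{cases}
\exp\{-(2\kappa+o(1))\sqrt{\log\rho\,\log(1/\tau_n)}\;L_n\}, & c=0,\\[2pt]
n^{-\kappa t/(1+t)+o(1)},\quad t=2\sqrt{c\log\rho}, & 0<c<\infty,\\[2pt]
n^{-\kappa+o(1)}, & c=\infty.
\end{cases}
\]
In the last regime, the risk is $n^{-1+o(1)}$ if and only if $\rho\le e^\lambda$. A less smooth link is thus more informative about $\theta$ in this regime.
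\end{remark}

Theorem~\ref{thm:minimax} does not hold for every analytic link.

\begin{proposition}\label{prop:poly}
Let $h$ be an admissible polynomial of degree at most $q$, where $q\ge1$, with $h(-z)\ne0$. Then
\[
\limsup_{n\to\infty}\frac{-\log R_n^*(h,0)}{L_n}\le2q\lambda .
\]
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:stat}.

\medskip
For $q=1$, a known link of this kind with no scatter has the same exponent as the unrestricted model \eqref{eq:ali}.

\section{Adaptive estimation and confidence intervals}\label{sec:adapt}

The polynomials used for the upper bound depend on $h$, but they are needed only in the analysis. The approximation error is bounded on all of $\mathcal K$ by a nonnegative polynomial that is small near the curve. By \eqref{eq:moment}, the mean of this polynomial is also small under any mixing law that fits the data, wherever that law is supported.

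Let $\widehat Q_n$ be a measurable maximizer of the likelihood over $\cQ(a,b)$. Let $\widehat p_n$ be the empirical mass function. For $\alpha\in(0,1/2)$, define
\[
e_n^2=\sum_{i,j\ge0}\min\Big\{\frac1n,\frac{2b^{i+j}}{i!\,j!}\Big\},\qquad
\mathcal C_n=\big\{\theta(Q'):\ Q'\in\cQ(a,b),\ H^2(\widehat p_n,p_{Q'})\le e_n^2/\alpha\big\}.
\]
By convexity, $\mathcal C_n$ is an interval, possibly empty. Neither procedure uses $h$, $\rho$ or $\tau_n$.

\begin{theorem}\label{thm:adapt}
For every $n$ and every $Q\in\cQ(a,b)$, the interval $\mathcal C_n$ contains $\theta(Q)$ with probability at least $1-\alpha$. The maximal risk of $\theta(\widehat Q_n)$ over $\cQ(a,b)$ is $\exp\{-(2\lambda+o(1))L_n\}$.

Under Assumption~\ref{ass:link}, for almost every admissible $h$ and every sequence $\tau_n\in[0,1)$ tending to zero,
\begin{align*}
\sup_{Q\in\cQ(h,\tau_n)}\E_Q\big[(\theta(\widehat Q_n)-\theta(Q))^2\big]&=\exp\{-(1+o(1))\Gamma_n\},\\
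\sup_{Q\in\cQ(h,\tau_n)}\E_Q[\operatorname{length}(\mathcal C_n)]&=\exp\{-(1+o(1))\Gamma_n/2\}.
\end{align*}
Every interval with coverage $1-\alpha$ on $\cQ(h,\tau_n)$ has maximal expected length at least $\exp\{-(1+o(1))\Gamma_n/2\}$ on that class.
\end{theorem}

\noindent\emph{Proof.} See Appendix~\ref{app:stat}.

\section{Discussion}\label{sec:disc}

The slow rate \eqref{eq:ali} does not persist when the two intensities follow a typical analytic relation closely enough. The transition occurs when $\log(1/\tau_n)$ is of order $(\log\log n)^2$, so the scatter may be far larger than any negative power of $n$. The standard likelihood estimator exploits this structure automatically.

The results have several limitations. As in \cite{Ali}, sharpness refers to the leading term of the logarithm of the risk, and $a,b$ are known. The error terms depend on $h$, and our bounds on them decay very slowly, so we make no claim about moderate sample sizes. The scatter is bounded almost surely, and not only in mean square. Finally, the argument does not certify any explicitly given link. Explicit examples, links of finite smoothness, and compositions with more than two types remain to be studied.

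\appendix
\section{Proofs of the main results and auxiliary bounds}

Constants $C,c>0$ may change from line to line. They may depend on $a,b,\rho,C_0,\gamma$ and $h$, but not on $k$, $n$ or any degree. We use $|T_l|_1\le3^l$ and $\|p\|\le C^{\deg p}|p|_1$ without comment.

\subsection{Proof of Theorem~\ref{thm:approx}}\label{app:approx}

Fix $k\ge2$. A \emph{staircase} is a list of positive integers $m_0,\dots,m_{J-1}$ with $m_0\ge2$. Put
\[
m=\max\{J,m_0,\dots,m_{J-1}\},\qquad \cI=\{(l,j):0\le j<J,\ 0\le l<km_j\}.
\]
Consider the $|\cI|$ polynomials
\begin{equation}\label{eq:g}
g_{i,t,j}=\phi_i(x)\,y^t\,\{y-\xi_k\phi_k(x)\}^j,\qquad 0\le i<k,\quad 0\le t<m_j,\quad 0\le j<J.
\end{equation}
Let $M$ be the square matrix whose columns list their coefficients on $\phi_lv^j$, $(l,j)\in\cI$. Call the staircase \emph{good} if $|\det M|\ge k^{-(2\gamma+4)m|\cI|}$. We use two shapes.
\begin{itemize}
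\item The \emph{flat} staircase has $J=1$ and $m=m_0=\lceil\sqrt k\rceil$.
\item The \emph{triangular} staircase of height $J$ has $m_j=k(J-j)$. Here $m=kJ$, $\cI=\{l+k^2j<km\}$ and $|\cI|=m(m+k)/2\le m^2$. The polynomials \eqref{eq:g} have degree at most $m+k$ and satisfy $|g|_1\le C^m$.
\end{itemize}

\begin{lemma}[Few small singular values]\label{lem:det}
Almost surely, for all large $k$, the flat staircase is good, the triangular staircase of height $\lceil\log k\rceil$ is good, and infinitely many triangular staircases are good. If a staircase is good and $M$ has $\nu$ singular values at most $e^{-\Lambda}$, then
\begin{equation}\label{eq:count}
\nu\Lambda\le Cm|\cI|\log k .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $h^\circ=h-\xi_k\phi_k$. Then
\[
g_{i,t,j}=\phi_i\,(h^\circ+\xi_k\phi_k+v)^t\,(h^\circ+v)^j
\]
is a polynomial of degree $t$ in $\xi_k$, with leading coefficient $\phi_i\phi_k^t(h^\circ+v)^j$. The matrix of these leading coefficients is block triangular with respect to the power of $v$. Its $j$th diagonal block expresses the polynomials $\phi_i\phi_k^t$, $i<k$, $t<m_j$, in the basis $\phi_l$, $l<km_j$. The polynomial $\phi_i\phi_k^t$ has degree exactly $i+kt$, and its coefficient on $\phi_{i+kt}$ is at least $2^{-t}$. So each diagonal block is triangular with these diagonal entries.

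Let $D$ be the sum of $t$ over all columns, so that $1\le D\le m|\cI|$. It follows that $\det M$ is a polynomial of degree $D$ in $\xi_k$, with leading coefficient at least $2^{-D}$ in modulus. If $w_1,\dots,w_D$ are its roots, the inequality between arithmetic and geometric means gives
\[
\E\big[|\det M|^{-1/(2D)}\bigm|h^\circ\big]
\le\frac{\sqrt2}{D}\sum_{i=1}^D\E\big[|\xi_k-w_i|^{-1/2}\bigm|h^\circ\big]
\le\sqrt2\,\{1+4C_0(k+1)^\gamma\}.
\]
By Markov's inequality, each staircase fails to be good with probability $O(k^{-2})$, uniformly over staircases. By Fatou's lemma, the probability that only finitely many triangular staircases are good is also $O(k^{-2})$. The Borel--Cantelli lemma proves the first assertion.

Each column satisfies $\|g\|\le C^m$, and $|\cI|\le km^2$. Hence all singular values are at most $k^{Cm}$. Comparing their product with $|\det M|$ gives \eqref{eq:count}.
\end{proof}

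From now on, $h$ is a fixed link for which the conclusion of Lemma~\ref{lem:det} holds.

\begin{proof}[Proof of Theorem~\ref{thm:approx}(i)]
Let $k$ be large and $\eta=k^{-1/4}$. Suppose that $p$ has degree at most $d$, has maximum modulus one on $\{|x|=|y|=1\}$, and satisfies $\sup_{K_k}|p|\le\rho^{-(1+3\eta)kd}$. We derive a contradiction.

Take a good triangular staircase with $m$ sufficiently large in terms of $k$ and $d$. Put $t=\lfloor(1-\eta)m/d\rfloor$, and consider the polynomials $f=qp^t$ with $\deg q\le\eta m$. They have degree at most $m$ and form a complex vector space of dimension at least $\eta^2m^2/2$.

Mahler's inequality \cite{Mahler} gives $|f_1|_1|f_2|_1\le4^{\deg f_1+\deg f_2}|f_1f_2|_1$ for polynomials in two variables. Since $|p^t|_1\ge1$, we get $|q|_1\le4^m|f|_1$. Since $(1+3\eta)(1-\eta)>1+\eta$, for large $m$ we have
\begin{equation}\label{eq:fsmall}
\sup_{K_k}|f|\le C^m\rho^{-(1+\eta)km}|f|_1 .
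\end{equation}
For fixed $x\in I$, the function $f$ is a polynomial of degree at most $m$ in $v$. Expanding it in Chebyshev polynomials on $|v|\le\rho^{-k^2}$ bounds its coefficient on $v^j$ by $C^m\rho^{k^2j}\sup_{K_k}|f|$. Chebyshev coefficients in $x$ are at most twice the supremum. Therefore every coefficient of $f$ on $\phi_lv^j$, $(l,j)\in\cI$, has modulus at most
\[
C^m\rho^{km}\sup_{K_k}|f|\le C^m\rho^{-\eta km}|f|_1 .
\]

The polynomials \eqref{eq:g} are linearly independent, since $\det M\ne0$. Their span has codimension $O(km)$ in the space of polynomials of degree at most $m+k$. It therefore meets the space of the $f$'s in dimension at least $\eta^2m^2/4$. If $f=\sum_gc_g\,g$ lies in the intersection, then $|f|_1\le C^m\|c\|_2$, and so
\[
\|Mc\|_2\le C^m\rho^{-\eta km}\|c\|_2\le\rho^{-\eta km/2}\|c\|_2 .
\]
Now \eqref{eq:count} yields $\eta^3km^3\le Cm^3\log k$, that is, $k^{1/4}\le C\log k$. This is false for large $k$, with a threshold that does not depend on $d$ or $p$.
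\end{proof}

Part (ii) uses the following form of duality. Let $\pi$ map polynomials of degree at most $d$ linearly to $\mathbb R^N$. Suppose that no $\ell\in\mathbb R^N$ with $\|\ell\|_\infty=1$ satisfies $|\ell\cdot\pi p|\le\delta|p|_1$ for all such $p$. Comparing support functions shows that
\begin{equation}\label{eq:dual}
\{\pi p:\ |p|_1\le1\}\supset\{w\in\mathbb R^N:\ \|w\|_1\le\delta\}.
\end{equation}

\begin{lemma}[Multiples of a functional]\label{lem:shift}
Let $\varrho\ge1$, $\psi_l=\varrho^{-l}T_l$ and $\delta<1$. Let $\ell$ be a linear functional on polynomials in $x$ such that $\max_l|\ell(\psi_l)|=1$, $\ell(\psi_l)=0$ for $l\ge N$, and $|\ell(\psi_l)|\le\delta$ for $l<2r$. Then every $P=\sum_{t\le r}P_tT_t$ satisfies
\[
\max_l|\ell(P\psi_l)|\ge\big\{(4N)^{-2r-1}-\delta\big\}\sum_t|P_t|\varrho^t .
\]
\end{lemma}

\begin{proof}
The hypotheses imply $2r<N$. Let $\ell'$ be obtained from $\ell$ by setting its values on $\psi_l$, $l<2r$, to zero. This changes $\ell(P\psi_l)$ by at most $\delta\sum_t|P_t|\varrho^t$. Put
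\[
L(w)=\sum_l\ell'(\psi_l)w^l,\qquad
\Sigma(w)=P_0+\frac12\sum_{t=1}^rP_t\,(\varrho^tw^{-t}+\varrho^{-t}w^t).
\]
Then $\ell'(P\psi_l)$ is the coefficient of $w^l$ in $L\Sigma$. For $l\ge r$ this is the product formula for Chebyshev polynomials, and for $l<r$ both quantities vanish.

For a polynomial $G$ of degree less than $2N$ and $\zeta\in\mathbb C$, we have
\[
|(w-\zeta)G|_1\ge\frac{1+|\zeta|}{4N}\,|G|_1 .
\]
Indeed, if $|\zeta|\le1$, synthetic division bounds each coefficient of $G$ by $|(w-\zeta)G|_1$. If $|\zeta|>1$, the same argument applies to division by $1-w/\zeta$, starting from the constant term. Apply this inequality successively to the at most $2r$ linear factors of $w^r\Sigma$. The result is
\[
|L\Sigma|_1\ge(4N)^{-2r}|L|_1|\Sigma|_1\ge\tfrac12(4N)^{-2r}\sum_t|P_t|\varrho^t .
\]
Since $L\Sigma$ has at most $N$ nonzero coefficients, the lemma follows.
\end{proof}

\begin{lemma}[A first approximation on the curve]\label{lem:curve}
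For all large $k$ and every real series $f(x)$ with $\|f\|<\infty$, there is a polynomial $p$ of degree at most $3k$ with $|p|_1\le k^{Ck}\|f\|$ such that $f(x)-p(x,h(x))$ has no Chebyshev term of index less than $k^{3/2}/2$.
\end{lemma}

\begin{proof}
Use the flat staircase, and put $N=km$. Let $\ell$ be a functional with $\ell(\phi_l)=0$ for $l\ge N-k$ and $\max_l|\ell(\phi_l)|=1$. Suppose that
\[
|\ell(p(x,h))|\le k^{-C_1k}|p|_1\qquad\text{whenever }\deg p\le3k,
\]
where $C_1$ is a large constant. The constants $C$ in this paragraph do not depend on $C_1$. We have $|\ell(\phi_l)|\le9^kk^{-C_1k}$ for $l<2k$. For $P(x)$ of degree at most $k$, let $w_P=(\ell(P\phi_l))_{l<N}$. Note that $\ell(P\phi_l)=0$ for $l\ge N$. Lemma~\ref{lem:shift} therefore gives $\|w_P\|_2\ge k^{-Ck}\|P\|$. The entries of $M^\top w_P$ are the numbers $\ell(P\phi_ih^t)$, which have modulus at most $C^kk^{-C_1k}\|P\|$. Hence $M$ has $k+1$ singular values at most $k^{-(C_1-C)k}$. As $m|\cI|\le4k^2$, this contradicts \eqref{eq:count} when $C_1$ is large.

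By \eqref{eq:dual}, the first $N-k\ge k^{3/2}/2$ coefficients of $f$ can be matched by a polynomial with $|p|_1\le k^{C_1k}\|f\|$.
\end{proof}

Polynomials in $x$ alone do not supply enough multiples to repeat this argument for a triangular staircase. We obtain more by using Lemma~\ref{lem:curve} at a smaller scale. For large $k$, set
\[
J=\lceil\log k\rceil,\qquad r=\lceil k^{1.1}\rceil,\qquad
\rho_*=\rho\exp(-k^{-0.1}),\qquad \beta=\exp(-k^{1.2}).
\]
Write $\|\cdot\|_*=\|\cdot\|_{\rho_*,\beta}$. This is the $\ell^1$ norm in the basis
\[
\psi_{l,j}=\rho_*^{-l}T_l(x)\,(v/\beta)^j .
\]

\begin{lemma}[Terms of low order]\label{lem:low}
For all large $k$, all $l<2r$ and all $j<J$, there is a polynomial $q_{l,j}$ of degree at most $k$ with $|q_{l,j}|_1\le\exp(k^{1.3})$ and $\|q_{l,j}-\psi_{l,j}\|_*\le\beta^{1/2}$.
\end{lemma}

\begin{proof}
Let $k_1=\lceil k^{0.9}\rceil$ and $N_1=\lceil k_1^{3/2}/2\rceil$. Then $(\rho_*/\rho)^{N_1}\le\exp(-k^{1.25}/2)\le\beta^2$. Let $\Xi$ denote any quantity of the form $k_1^{Ck_1}$, so that $\Xi\le e^k$ for large $k$. For a series $f(x)$, let $p[f]$ be the polynomial of Lemma~\ref{lem:curve} at scale $k_1$. Every term of $p[f]-f$ either contains a factor $v$ or has Chebyshev index at least $N_1$. Hence
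\begin{equation}\label{eq:first}
\|p[f]-f\|_*\le\Xi\beta\|f\| .
\end{equation}

To approximate $v/\beta$, we improve the error in \eqref{eq:first} to second order. Let $p_0=1$, $p_1=\phi_1$ and $p_l=p[\phi_l]$ for $2\le l\le N_1$. Define the polynomials
\[
\nu_l=p_{l+1}-2\rho^{-1}x\,p_l+\rho^{-2}p_{l-1},\qquad 1\le l<N_1 .
\]
The $\phi_l$ solve the homogeneous recurrence, so $\|\nu_l\|_*\le\Xi\beta$. Solving the recurrence gives
\[
p_l-\phi_l=\sum_{i=1}^{l-1}\chi_{l-1-i}\,\nu_i,
\]
where $\chi_t$ is $\rho^{-t}$ times the Chebyshev polynomial of the second kind of degree $t$. In particular, $\|\chi_t\|\le t+1$. Put $\widetilde p_l=p_l-\sum_{i=1}^{l-1}p[\chi_{l-1-i}]\,\nu_i$. By \eqref{eq:first},
\[
\|\widetilde p_l-\phi_l\|_*\le\sum_{i=1}^{l-1}\|\chi_{l-1-i}-p[\chi_{l-1-i}]\|_*\,\|\nu_i\|_*\le\Xi\beta^2 .
\]
The terms of $h$ beyond index $N_1$ have $*$-norm at most $\beta^2\|h\|$. Thus $\widetilde v=y-\sum_{l\le N_1}\xi_l\widetilde p_l$ has degree at most $7k_1$ and satisfies $|\widetilde v|_1\le\Xi$ and $\|\widetilde v-v\|_*\le\Xi\beta^2$.

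Take $q_{l,j}=p[\psi_{l,0}]\,(\widetilde v/\beta)^j$. For $l<2r$ we have $\|\psi_{l,0}\|\le e^{3k}$. Therefore the degree of $q_{l,j}$ is at most $7Jk_1$, its coefficient sum is at most $e^{4k}(e^k/\beta)^J$, and
\[
\|q_{l,j}-\psi_{l,j}\|_*\le(1+e^{4k}\beta)^J-1 .
\]
These bounds imply the lemma for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(ii)]
Use the triangular staircase of height $J=\lceil\log k\rceil$. Put $W=km$, and note that $d_k=m+2k$. Call $l+k^2j$ the \emph{weight} of $(l,j)$. Thus $\cI$ consists of the indices of weight less than $W$. Let $\cI'$ consist of those of weight less than $W-k^2$.

Suppose that a functional $\ell$ vanishes on $\psi_{l,j}$ for $(l,j)\notin\cI'$, has $\max|\ell(\psi_{l,j})|=1$, and satisfies
\begin{equation}\label{eq:ellsmall}
|\ell(p)|\le\exp(-k^{1.95})\,|p|_1\qquad\text{whenever }\deg p\le d_k .
\end{equation}
We show that this is impossible for large $k$. By Lemma~\ref{lem:low}, $|\ell(\psi_{l,j})|\le2\beta^{1/2}$ for $l<2r$. For $P=\sum_{t\le r}P_t\psi_{t,0}$, define
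\[
q_P=\sum_{t\le r}P_tq_{t,0},\qquad
w_P=\big(\ell(q_P\,\phi_lv^j)\big)_{(l,j)\in\cI}.
\]
Both depend linearly on $P$.

\emph{The vector $w_P$ is not too small.} Fix a $j$ for which $\max_l|\ell(\psi_{l,j})|=1$. Apply Lemma~\ref{lem:shift} to $f\mapsto\ell(f\psi_{0,j})$, with $\varrho=\rho_*$ and $N=W$. Since $(4W)^{-2r-1}\ge4\beta^{1/2}$ for large $k$, there is an $l$ with
\[
|\ell(P\psi_{l,j})|\ge2\beta^{1/2}\|P\|_* .
\]
If $P\ne0$, this index has weight less than $W-k^2+r$, so it lies in $\cI$. Replacing $P$ by $q_P$ changes the left side by at most $\beta^{1/2}\|P\|_*$. Since $\phi_lv^j=\exp(-lk^{-0.1})\beta^j\psi_{l,j}$, we conclude that
\begin{equation}\label{eq:wlow}
\|w_P\|_2\ge\exp(-2k^{1.9}\log k)\,\|P\|_* .
\end{equation}

\emph{The vector $M^\top w_P$ is very small.} Let $g$ be one of the polynomials \eqref{eq:g}, and let $g'$ be the part of its series of weight at least $W$. The corresponding entry of $M^\top w_P$ is $\ell(q_Pg)-\ell(q_Pg')$. Since $\deg(q_Pg)\le d_k$, inequality \eqref{eq:ellsmall} bounds the first term by $C^m\exp(k^{1.3}-k^{1.95})\|P\|_*$. For the second term, use
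\[
\psi_{l,j}\psi_{l',j'}=\tfrac12\psi_{l+l',\,j+j'}+\tfrac12\rho_*^{-2\min(l,l')}\psi_{|l-l'|,\,j+j'} .
\]
If $(l,j)$ has weight at least $W$, only the last term can have its index in $\cI'$, and then $\min(l,l')\ge l-|l-l'|>k^2$. Hence
\[
|\ell(q_Pg')|\le\rho_*^{-2k^2}\|q_P\|_*\|g\|_*\le C^m\rho_*^{-2k^2}\|P\|_* .
\]

Together with \eqref{eq:wlow}, these bounds show that $M$ has $r+1$ singular values at most $\exp(-k^{1.95}/2)$. Then \eqref{eq:count} gives $k^{3.05}\le Ck^3(\log k)^4$, which is false for large $k$.

Now let $\|f\|\le1$, so that $\|f\|_*\le1$. By \eqref{eq:dual}, there is a polynomial $p$ of degree at most $d_k$ with $|p|_1\le\exp(k^{1.95})$ such that $f-p$ has no term with index in $\cI'$. On $K_k$ we have $|v|/\beta\le\rho_*^{-k^2}$, so $|\psi_{l,j}|\le\rho_*^{-(l+k^2j)}$. Consequently,
\[
\sup_{K_k}|f-p|\le\rho_*^{-(W-k^2)}\big\{1+C^{d_k}\exp(k^{1.95})\big\}.
\]
Since $W-k^2\sim kd_k$ and $\rho_*\to\rho$, this proves (ii).
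\end{proof}

\subsection{Proofs of the statistical results}\label{app:stat}

Hellinger bounds of the following kind are standard; see \cite{JPW}. We include a short proof.

\begin{lemma}[Moments and Hellinger distance]\label{lem:hell}
Inequality \eqref{eq:moment} holds for all $Q,Q'\in\cQ(a,b)$. Uniformly over $Q\in\cQ(a,b)$,
\[
\E_QH^2(\widehat p_n,p_Q)\le e_n^2=O\Big(\frac{\log^2n}{n}\Big),\qquad
\E_QH^2(p_{\widehat Q_n},p_Q)=O\Big(\frac{\log^2n}{n}\Big).
\]
\end{lemma}

\begin{proof}
Write $G$ as a polynomial in the two intensities $y$ and $s-y$. Its coefficient sum is then at most $C^m|G|_1$. Replace $y^i(s-y)^j$ by the product of falling factorials $(X_1)_i(X_2)_j$. This gives a statistic $\widetilde G$ with $\E_Q\widetilde G=\int G\,dQ$. For $X\sim\operatorname{Pois}(\mu)$ with $\mu\le b$,
\[
\E[(X)_i^2]=i!\,\mu^i\sum_{t=0}^i\binom it\frac{\mu^t}{t!}\le e^b(2b)^i\,i!,
\]
as in \cite{Ali}. Thus $\E_Q\widetilde G^2\le C^{m+1}m!\,|G|_1^2$ for every $Q$. The Cauchy--Schwarz inequality gives \eqref{eq:moment}.

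In each cell, $\E(\sqrt{\widehat p_n}-\sqrt{p_Q})^2\le\min\{1/n,2p_Q\}$, and $p_Q(i,j)\le b^{i+j}/(i!\,j!)$. Let $\mathcal B=\{i+j\le\log n\}$. The sum of $b^{i+j}/(i!\,j!)$ outside $\mathcal B$ is $O(n^{-2})$, which proves the first bound.

The likelihood of $\widehat Q_n$ is at least that of $Q$, and $H^2$ is bounded by the Kullback--Leibler divergence. Therefore $H^2(p_{\widehat Q_n},p_Q)\le4\operatorname{KL}(\widehat p_n\|p_Q)$. If all observations lie in $\mathcal B$, then
\[
\operatorname{KL}(\widehat p_n\|p_Q)\le\sum_{\mathcal B\cap\{p_Q>0\}}\frac{(\widehat p_n-p_Q)^2}{p_Q}+p_Q(\mathcal B^c).
\]
The right side has expectation $O(\log^2n/n)$. The complementary event has probability $O(1/n)$, and $H^2\le2$ on it.
\end{proof}

\begin{lemma}[Stability of the functional]\label{lem:stab}
Let $h$ be admissible and satisfy the conclusions of Theorem~\ref{thm:approx}. Let $\tau_n\to0$ and fix $\eta\in(0,1)$. Uniformly over $Q\in\cQ(h,\tau_n)$ and $Q'\in\cQ(a,b)$,
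\[
|\theta(Q')-\theta(Q)|\le e^{-(1-\eta-o(1))\Gamma_n/2}\,\big\{1+n^{(1-\eta)/2}H(p_Q,p_{Q'})\big\}.
\]
\end{lemma}

\begin{proof}
Put $k=\lfloor\min(A_n,B_n^2)/\log\rho\rfloor$, $A=k\log\rho$ and $d=d_k$. Then $k\to\infty$, the measure $Q$ is supported on $K_k$, and $A/(A+B_n)\sim A_n/(A_n+B_n)$.

We have the expansion
\[
\frac1{x+z}=\frac1{\sqrt{z^2-1}}\Big\{1+2\sum_{l\ge1}(-1)^le^{-\lambda l}T_l(x)\Big\},
\]
and $e^{-\lambda}\le\rho^{-\kappa}$. Let $f$ consist of the first $kd$ Chebyshev terms of $1/s$. Then $\|f\|\le Ckd\,e^{(1-\kappa)Ad}$ and $\sup_I|1/s-f|\le Ce^{-\kappa Ad}$. Let $q$ approximate $f$ as in Theorem~\ref{thm:approx}(ii), and put $F=1-sq$. We obtain
\[
\sup_{K_k}|F|\le e^{-(\kappa-o(1))Ad},\qquad
|q|_1+|F|_1\le e^{(1-\kappa+o(1))Ad}.
\]

Let $m=2i(d+1)$, where $i$ is the largest integer with $(A+B_n)m\le\frac12(1-\eta)\log n$. Since $A$ and $d$ are bounded by powers of $\log\log n$, we have $(A+B_n)m\sim\frac12(1-\eta)\log n$. Define
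\[
G=yq\sum_{j=0}^{2i-1}F^j=\frac ys\,(1-F^{2i}).
\]
Both $G$ and $F^{2i}$ are polynomials of degree at most $m$, with coefficient sums at most $e^{(1-\kappa+o(1))Am}$. On all of $\mathcal K$ we have $0\le y/s-G\le F^{2i}$. It follows that
\[
|\theta(Q')-\theta(Q)|\le\int F^{2i}\,dQ+\Big|\int F^{2i}\,d(Q'-Q)\Big|+\Big|\int G\,d(Q'-Q)\Big| .
\]
Apply \eqref{eq:moment}, using $\sqrt{m!}\le e^{B_nm}$ and $A\to\infty$. The right side is at most
\[
e^{-(\kappa-o(1))Am}\big\{1+e^{(A+B_n)m}H(p_Q,p_{Q'})\big\}.
\]
Finally, $\kappa Am\sim(1-\eta)\Gamma_n/2$.
\end{proof}

For the lower bounds, fix $\eta\in(0,1/4)$ and put
\[
Z=(\log n)^{1/2-\eta},\qquad \epsilon=n^{-1/2-\eta},\qquad
\Omega=\{(x,y)\in\mathbb C^2:\ |x|\le Z,\ |y|\le Z\}.
\]

\begin{lemma}[Two-point construction]\label{lem:two}
Let $h$ be admissible, with $h/s$ not constant. Let $K\subset\mathcal K$ be a compact set, possibly depending on $n$, that contains the graph of $h$. Suppose that $y$ and $s-y$ are bounded below on $K$ by a positive constant independent of $n$. For large $n$, there are probability measures $Q_\pm$ on $K$, a number $\delta>0$ and a polynomial $\Phi$ such that
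\[
d_{\mathrm{TV}}(p_{Q_+}^{\otimes n},p_{Q_-}^{\otimes n})\to0,\qquad
|\theta(Q_+)-\theta(Q_-)|\ge c\delta,
\]
and
\[
\Phi(-z,y)=y\ \text{ for all }y,\qquad \sup_K|\Phi|\le\delta,\qquad \sup_\Omega|\Phi|\le\delta Z/\epsilon .
\]
\end{lemma}

\begin{proof}
For $G=\sum G_{ij}x^iy^j$, write $|G|_Z=\sum|G_{ij}|Z^{i+j}$. Define a seminorm on $C(K)$ by
\[
\mathfrak p(f)=\inf_G\big\{\sup_K|f-G|+\epsilon|G|_Z\big\},
\]
where $G$ ranges over real polynomials. Put $\delta_0=\mathfrak p(y/s)$ and $\delta_1=\max\{\delta_0,\epsilon\}$. Choose $G$ for which the expression in braces, with $f=y/s$, is at most $2\delta_1$. Then $\Phi=y-sG$ has the three stated properties with $\delta=C\delta_1$.

If $\delta_0<2\epsilon$, fix two points of the graph at which $y/s$ differs. Let $Q_\pm$ give them the masses $\frac12\pm\epsilon$ and $\frac12\mp\epsilon$. The targets differ by $c\epsilon$, and the $\chi^2$ divergence is $O(\epsilon^2)=o(1/n)$.

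Suppose that $\delta_0\ge2\epsilon$. The Hahn--Banach and Riesz theorems give a signed measure $\mu$ on $K$ with $\int(y/s)\,d\mu=\delta_0$ and $|\int f\,d\mu|\le\mathfrak p(f)$ for all $f$. Thus $\mu$ has total variation at most one, and $|\int G\,d\mu|\le\epsilon|G|_Z$ for every polynomial $G$. This inequality extends to entire functions, and it gives $|\mu(K)|\le\epsilon$. Fix a point mass $Q_0$ on $K$. In terms of the Jordan decomposition of $\mu$, put
\[
Q_\pm=\mu^\pm+\{1-\mu^\pm(K)\}Q_0 .
\]
Then $Q_+-Q_-=\mu-\mu(K)Q_0$, so the targets differ by at least $\delta_0-\epsilon\ge\delta_1/2$.

The Poisson probability of the cell $(i,j)$ is an entire function of $(x,y)$ whose $|\cdot|_Z$ norm is at most $e^{CZ}(CZ)^{i+j}/(i!\,j!)$. On $K$ it is at least $e^{-b}c^{i+j}/(i!\,j!)$. Therefore
\[
\chi^2(p_{Q_+}\|p_{Q_-})\le C\epsilon^2e^{CZ}\sum_{i,j\ge0}\frac{(CZ^2)^{i+j}}{i!\,j!}\le\epsilon^2e^{CZ^2}=o(1/n).
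\]
In both cases the total variation distance between the product laws tends to zero.
\end{proof}

By the two-point inequalities, every estimator has risk at least $c\delta^2$ at one of $Q_\pm$. An interval with coverage $1-\alpha$ at both laws contains both targets with $Q_+$-probability at least $1-2\alpha-o(1)$. Its expected length is thus at least a positive multiple of $\delta$. To bound $\delta$ from below, we use the plurisubharmonic function
\begin{equation}\label{eq:Theta}
\Theta=\frac{\log(|\Phi|/\delta)}{\log(Z/\epsilon)},
\qquad\text{which satisfies }\Theta\le0\text{ on }K\text{ and }\Theta\le1\text{ on }\Omega .
\end{equation}

We need two classical facts. The first is the Siciak--Zaharyuta theorem \cite[Theorem~5.1.7]{Klimek}. Let $K\subset\mathbb C^2$ be compact. Let $\Psi$ be plurisubharmonic on $\mathbb C^2$, with $\Psi\le0$ on $K$ and $\Psi(\zeta)\le\log(1+\|\zeta\|)+O(1)$. Then
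\[
\Psi\le V_K:=\sup\Big\{\frac{\log|p|}{\deg p}:\ p\text{ a complex polynomial},\ \deg p\ge1,\ \sup_K|p|\le1\Big\}.
\]
The second is the two-constants theorem. If $\varrho>e^\lambda$ and a subharmonic function inside $\mathcal E_\varrho$ is at most $\omega>0$ there and at most zero on $I$, then its value at $-z$ is at most $\omega\lambda/\log\varrho$.

\begin{proof}[Proof of Theorems~\ref{thm:minimax} and~\ref{thm:adapt}]
We begin with the assertions about the full class. Coverage of $\mathcal C_n$ follows from Lemma~\ref{lem:hell} and Markov's inequality. Let $G$ be $y$ times the sum of the first $m$ Chebyshev terms of $1/s$. Then \eqref{eq:moment} gives
\[
|\theta(Q')-\theta(Q)|\le Ce^{-\lambda m}+C^{m+1}\sqrt{m!}\,H(p_Q,p_{Q'})
\]
on $\cQ(a,b)$. Take $Q'=\widehat Q_n$ and $m=\lfloor(1-\eta)L_n\rfloor$, use Lemma~\ref{lem:hell}, and let $\eta\downarrow0$. This bounds the maximal risk by $\exp\{-(2\lambda-o(1))L_n\}$. The matching lower bound is \eqref{eq:ali}.

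Now fix an admissible $h$ satisfying the conclusions of Theorem~\ref{thm:approx}. Since $\xi_0$ and $\xi_2$ have densities, we may also assume that $h$ is not affine, and that $h(-z)\ne0$ if $\kappa<1$.

\emph{Upper bounds.} Apply Lemma~\ref{lem:stab} with $Q'=\widehat Q_n$. By Lemma~\ref{lem:hell}, the maximal risk over $\cQ(h,\tau_n)$ is at most $e^{-(1-\eta-o(1))\Gamma_n}$. Every $Q'$ in the definition of $\mathcal C_n$ satisfies $H(p_Q,p_{Q'})\le e_n/\sqrt\alpha+H(\widehat p_n,p_Q)$. The same two lemmas therefore bound the expected length by $e^{-(1-\eta-o(1))\Gamma_n/2}$. Let $\eta\downarrow0$.

\emph{Lower bounds.} By passing to subsequences, we may assume that either $A_n/B_n\to\infty$ or $A_n/B_n$ is bounded. We claim that $K$ in Lemma~\ref{lem:two} can be chosen so that $Q_\pm\in\cQ(h,\tau_n)$ and, on every fixed bounded subset of $\mathbb C^2$,
\begin{equation}\label{eq:omega}
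\Theta\le\omega_n:=\frac{1+o(1)}{1-2\eta}\cdot\frac{A_n}{A_n+B_n}.
\end{equation}
If $A_n/B_n\to\infty$, take $K$ to be the graph of $h$. Then \eqref{eq:omega} follows from $\Theta\le1$.

Suppose that $A_n/B_n$ is bounded. Take $k=\lceil A_n/\log\rho\rceil$ and $K=K_k$. Then $\rho^{-k^2}\le\tau_n$ and $k\to\infty$, so Lemma~\ref{lem:two} applies. Put $d=d_k$ and $d'=\lceil(1+\eta)d\rceil$. Apply Theorem~\ref{thm:approx}(ii) to $x^{d'}$ and $y^{d'}$, whose norms are at most $C^d$. We obtain polynomials $P_1=x^{d'}-p_1$ and $P_2=y^{d'}-p_2$ with
\[
\deg p_i\le d,\qquad |p_i|_1\le e^{o(A_nd)},\qquad
\sup_K|P_i|\le\sigma_n,\qquad \sigma_n=e^{-(1-o(1))A_nd}.
\]
On the boundary of $\Omega$, one coordinate has modulus $Z$. Since $A_n=O(\log Z)$, there we have
\[
\max_i|P_i|\ge Z^{d'}-e^{o(A_nd)}Z^d\ge Z^{d'}/2 .
\]
Put
\[
\Psi_0=\frac1{d'}\log\frac{\max_i|P_i|}{\sigma_n},\qquad c_n=\log Z+(1-\eta)A_n .
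\]
Then $\Psi_0\le0$ on $K$, and $\Psi_0>c_n$ near the boundary of $\Omega$ for large $n$. Define $\Psi=\max\{\Psi_0,c_n\Theta\}$ on $\Omega$ and $\Psi=\Psi_0$ elsewhere. By \eqref{eq:Theta}, the two definitions agree near the boundary. So $\Psi$ is plurisubharmonic, has logarithmic growth, and is at most zero on $K$. Hence $c_n\Theta\le V_K$ on $\Omega$. Theorem~\ref{thm:approx}(i) and the maximum principle give
\[
V_K(x,y)\le(1+\varepsilon_k)k\log\rho+\log\max\{1,|x|,|y|\}.
\]
Since $k\log\rho\sim A_n$ and $c_n\ge(1-2\eta)(A_n+B_n)$, this proves \eqref{eq:omega}.

If $\kappa=1$, evaluate \eqref{eq:omega} at $(-z,1)$, where $\Phi=1$. If $\kappa<1$, apply the two-constants theorem to $x\mapsto\Theta(x,h(x))$ inside $\mathcal E_\rho$. It gives $\Theta(-z,h(-z))\le\kappa\omega_n$, and $\Phi=h(-z)\ne0$ at this point. In both cases,
\[
\log(1/\delta)\le\kappa\omega_n\log(Z/\epsilon)+C
=\Big\{\frac{1+2\eta}{1-2\eta}+o(1)\Big\}\frac{\Gamma_n}{2}.
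\]
Letting $\eta\downarrow0$ gives the lower bounds for the risk and for the expected length.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
The ratio $h/s$ is not constant, since $h(-z)\ne0$. Apply Lemma~\ref{lem:two} with $K$ equal to the graph of $h$. The point $(x,h(x))$ lies in $\Omega$ whenever $x$ lies inside $\mathcal E_\varrho$, where $\varrho=cZ^{1/q}$. By \eqref{eq:Theta} and the two-constants theorem, $\Theta(-z,h(-z))\le\lambda/\log\varrho$. Hence
\[
\log(1/\delta)\le\frac{\lambda\log(Z/\epsilon)}{\log\varrho}+C
=\Big\{\frac{1+2\eta}{1-2\eta}+o(1)\Big\}q\lambda L_n .
\]
Since $R_n^*(h,0)\ge c\delta^2$, the result follows on letting $\eta\downarrow0$.
\end{proof}

\end{document}
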